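\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\VaR}{\operatorname{VaR}}
\DeclareMathOperator*{\argmin}{arg\,min}
\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\inprob}{\stackrel{\P}{\to}}

\title{A short proof of the consistency of Least Squares Monte Carlo for dynamic monetary utility functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Engsner's consistency theorem for the Least Squares Monte Carlo (LSM) approximation of recursive dynamic monetary risk measures and utility functions. The proof never computes a regression coefficient. A comparison of residuals, borrowed from sketched least squares, shows that each fitted function is asymptotically a best approximation of its idealized target, and Pythagoras' theorem does the rest. Continuity is needed at only one point per date, and the design may be singular. Consistency for Cost-of-Capital valuation with Value-at-Risk becomes a special case, checked with Markov's inequality.
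\end{abstract}

{\bf keywords:} regression Monte Carlo, consistency, dynamic risk measures, Cost-of-Capital valuation

\section{Introduction}

Time-consistent dynamic monetary risk measures and utility functions are compositions of one-period mappings \cite{CK}, and so are multi-period Cost-of-Capital values of insurance liabilities \cite{ELL,Moehr}. Evaluating them means solving a backward recursion
\begin{align}\label{eq:recursion}
V_t=\phi_t(L_{t+1}+V_{t+1}),\qquad V_T=0,
\end{align}
where the cash flow $L$ is driven by a Markov chain $S$ and the mappings $\phi_t$ are typically nonlinear. The Least Squares Monte Carlo (LSM) algorithm, familiar from American option pricing \cite{LS,TvR}, replaces each $V_t$ by a combination of $N$ basis functions of $S_t$ fitted at $M$ simulated states.

The main theorem of Engsner \cite[Theorem 1]{Engsner} says that, for $L^2$-continuous law-invariant mappings and fixed $N$, the output converges as $M\to\infty$ to that of the recursion with exact projections. Its counterpart \cite[Theorem 3]{Engsner} treats Cost-of-Capital valuation with Value-at-Risk, which is not continuous everywhere. We prove both, under somewhat weaker hypotheses, by one argument. The only property of the regression that we use is that it minimizes the sum of squared residuals.

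Section \ref{sec:setup} describes the algorithm. Section \ref{sec:results} states the results and relates the argument to earlier work. Section \ref{sec:conclusion} concludes, and Section \ref{sec:proofs} contains the proofs, which rely on no result of the papers cited.

\section{Mathematical setup}\label{sec:setup}

The setting is that of \cite[Section 2]{Engsner}. Let $S=(S_t)_{t=0}^T$ take values in $\R^d$ and be adapted to a filtration $(\calF_t)$ with $\calF_0$ trivial. Write $\mu_t$ for the law of $S_t$. The simulated data
\[
D=(S^{(i)}_t:\ i\ge1,\ 0\le t\le T)
\]
consist of mutually independent variables, independent of $S$, with $S_t^{(i)}\sim\mu_t$. Let $D_{>t}$ be the part of $D$ belonging to the dates after $t$, and put $\calH_t:=\calF_t\vee\sigma(D)$. The process $S$ is a Markov chain with respect to $(\calH_t)$; this holds for any Markov chain when $(\calF_t)$ is its natural filtration. Errors are measured in the data-dependent norm
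\[
\|Z\|_2:=\E[Z^2\mid\calH_0]^{1/2}.
\]

The cash flows are $L_t=g_t(S_t)\in L^2(\calF_t)$, with $g_t$ nonrandom. The mappings $\phi_t:L^2(\calH_{t+1})\to L^2(\calH_t)$ are law invariant: variables with the same conditional law given $\calH_t$ have the same image. Monotonicity and translation invariance are not assumed.

\subsection{The approximation framework}

Fix $N$, and let $\calB_t$ be the linear span of nonrandom Borel functions $1,\Phi_{t,1},\dots,\Phi_{t,N}$ that are square integrable under $\mu_t$. For $f:\R^d\to\R$ put
\[
\|f\|_{\mu_t}^2:=\int f^2\,d\mu_t,\qquad
\|f\|_{t,M}^2:=\frac1M\sum_{i=1}^M f(S_t^{(i)})^2 .
\]
Since $S$ is independent of $D$, we have $\|f(S_t)\|_2=\|f\|_{\mu_t}$, also when $f$ depends measurably on $D$.

Start from $v_T=v_T^M=0$. The idealized recursion and the LSM recursion are, respectively,
\begin{align}
z_t(S_t)&=\phi_t\big(L_{t+1}+v_{t+1}(S_{t+1})\big),
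& v_t&\in\argmin_{f\in\calB_t}\|z_t-f\|_{\mu_t},\label{eq:ideal}\\
z_t^M(S_t)&=\phi_t\big(L_{t+1}+v^M_{t+1}(S_{t+1})\big),
& v^M_t&\in\argmin_{f\in\calB_t}\|z^M_t-f\|_{t,M}.\label{eq:lsm}
\end{align}
Their outputs are denoted by
\[
\widehat V_{N,t}:=v_t(S_t),\qquad \widehat V^{(M)}_{N,t}:=v_t^M(S_t).
\]
If the design matrix has full column rank, $v_t^M$ is the ordinary least squares fit of \cite{Engsner}. Otherwise ties may be broken by any measurable rule based on the sample points and responses.

As in \cite[Section 2.1 and Remark 2]{Engsner}, the description of the algorithm includes the form of the regression targets: $z_t$ is a nonrandom Borel function, and $z_t^M(s)$ is a measurable function of $s$ and $D_{>t}$. This is the only role of law invariance and the Markov property. Concretely, when $\phi_t(Y)$ is a measurable functional of the conditional law of $Y$, the number $z_t^M(s)$ is that functional evaluated at the law of $g_{t+1}+v^M_{t+1}$ under the transition probability from $s$.

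We also follow \cite{Engsner} in taking the argument of $\phi_t$ in \eqref{eq:lsm} to lie in its domain. This becomes automatic if $L^2(\calH_t)$ is read as the space of $\calH_t$-measurable $Z$ with $\|Z\|_2<\infty$ a.s. The proofs are valid under either reading.

\section{Consistency results}\label{sec:results}

Convergence for a fixed basis was established for optimal stopping by Cl\'ement, Lamberton and Protter \cite{CLP}. For \eqref{eq:recursion}, the only earlier proof of the present statements that we know is Engsner's. It goes through the explicit formula for the regression coefficients \cite[Lemma 2]{Engsner}. The inverse Gram matrix and the cross moments are handled separately, the effect of the perturbed target on each cross moment is bounded by H\"older's inequality and a further law of large numbers, and convergence of coefficients is then converted into convergence of functions.

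We retain from that proof the backward induction and the second-moment identity \eqref{eq:fubini}. Conditioning on the simulations of later dates is also standard for backward stochastic differential equations, see \cite{GT}. Everything concerning coefficients is replaced by the chain of inequalities \eqref{eq:chain}. The idea is to adjoin the idealized target $z_t$ to $\calB_t$ and to compare the empirical and true norms on the enlarged space. This is the sketch-and-solve argument of randomized linear algebra, which goes back to Sarl\'os \cite{Sarlos}; see \cite[Section 1]{Woodruff}. Related norm comparisons are used for least squares approximation of functions in \cite{CDL,EST}. Our contribution is the observation that this argument supplies the induction step for \eqref{eq:lsm}.

\subsection{The general convergence result}

\begin{definition}
The mapping $\phi_t$ is \emph{$L^2$-continuous at} $X\in L^2(\calH_{t+1})$ if, for every sequence $(X_n)$ in $L^2(\calH_{t+1})$ with $\|X_n-X\|_2\inprob0$, we have $\|\phi_t(X_n)-\phi_t(X)\|_2\inprob0$.
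\end{definition}

\begin{theorem}\label{thm:main}
Suppose that $\phi_t$ is $L^2$-continuous at $L_{t+1}+\widehat V_{N,t+1}$ for each $t<T$. Then, for each $t\le T$,
\[
\big\|\widehat V^{(M)}_{N,t}-\widehat V_{N,t}\big\|_2\inprob0\qquad\text{as }M\to\infty.
\]
\end{theorem}

This contains \cite[Theorem 1]{Engsner}, where continuity is assumed at every point. If the basis functions are linearly independent in $L^2(\mu_t)$, the coefficients converge in probability as well, because all norms on a finite-dimensional space are equivalent.

\subsection{Convergence using Value-at-Risk}

For $u\in(0,1)$ let
\[
q_{t,u}(Y):=\min\{y\in\R:\ \P(Y\le y\mid\calH_t)\ge u\},
\]
computed from a regular conditional distribution. Thus $\VaR_{t,\alpha}(-Y)=q_{t,1-\alpha}(Y)$. Given $\alpha\in(0,1)$ and constants $\eta_t\ge0$, the Cost-of-Capital mapping is
\begin{align}\label{eq:coc}
\phi_{t,\alpha}(Y):=q_{t,1-\alpha}(Y)-\frac1{1+\eta_t}\,
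\E\big[(q_{t,1-\alpha}(Y)-Y)^+\mid\calH_t\big].
\end{align}
It is a measurable functional of the conditional law of $Y$.

\begin{lemma}\label{lem:var}
The mapping $\phi_{t,\alpha}$ takes $L^2(\calH_{t+1})$ into $L^2(\calH_t)$. It is $L^2$-continuous at every $X$ for which $u\mapsto\VaR_{t,u}(-X)$ is a.s.\ continuous at $\alpha$.
\end{lemma}

\begin{theorem}\label{thm:var}
Take $\phi_t=\phi_{t,\alpha}$ in \eqref{eq:ideal} and \eqref{eq:lsm}. Suppose that, for each $t<T$, the function $u\mapsto\VaR_{t,u}(-L_{t+1}-\widehat V_{N,t+1})$ is a.s.\ continuous at $\alpha$. Then $\|\widehat V^{(M)}_{N,t}-\widehat V_{N,t}\|_2\inprob0$ as $M\to\infty$, for each $t\le T$.
\end{theorem}

This contains \cite[Theorem 3]{Engsner}, where the continuity condition is imposed on $L_{t+1}+f(S_{t+1})$ for every $f\in\calB_{t+1}$. Lemma \ref{lem:var} is a version of \cite[Corollary 2]{Engsner} for the data-dependent norm, and the idea of shifting the quantile level and applying Markov's inequality comes from \cite[Corollary 1]{Engsner}. We shift the level only in the quantile and never in $\phi_{t,\alpha}$ itself. One short proof then takes the place of Lemmas 6, 8 and 9, Corollary 1 and Theorem 2 of that paper.

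\section{Conclusion}\label{sec:conclusion}

With a fixed basis, consistency of the LSM algorithm rests on two facts. An error in the target that is small in $L^2$ is also small at independent sample points, and on a fixed finite-dimensional space the empirical norm approaches the true norm. The mapping $\phi_t$ enters only through its continuity at one point, so Value-at-Risk needs no separate convergence argument. Like the theorems of \cite{Engsner}, ours assume that $\phi_t$ is evaluated exactly, and they give neither a rate nor a joint limit in $M$ and $N$.

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Both outputs vanish at time $T$. Assume the claim at time $t+1$. Drop the index $t$ from $z_t,z_t^M,v_t,v_t^M$, and write $\|\cdot\|$ and $\|\cdot\|_M$ for $\|\cdot\|_{\mu_t}$ and $\|\cdot\|_{t,M}$. Continuity of $\phi_t$ gives $\|z^M-z\|\inprob0$, and we must show that $\|v^M-v\|\inprob0$.

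Put $e_M:=\|z^M-z\|_M$. The function $z^M$ is determined by $D_{>t}$, and each $S_t^{(i)}$ has law $\mu_t$ and is independent of $D_{>t}$. Hence
\begin{align}\label{eq:fubini}
\E[e_M^2\mid D_{>t}]=\|z^M-z\|^2 .
\end{align}
It follows that $\E[1\wedge e_M^2]\le\E[1\wedge\|z^M-z\|^2]\to0$, so $e_M\inprob0$.

The space $\calW:=\calB_t+\R z$ is nonrandom and finite dimensional. Let $f_1,\dots,f_k$ be an orthonormal basis of it in $L^2(\mu_t)$. Almost surely the finitely many functions spanning $\calW$ agree with their expansions in this basis at all sample points, so $\mu_t$-null sets may be ignored. Let $\eps_M$ be the distance, in operator norm, between the identity and the matrix
\[
\Big(\frac1M\sum_{i=1}^M f_j(S_t^{(i)})f_l(S_t^{(i)})\Big)_{j,l\le k}.
\]
By the law of large numbers, $\eps_M\to0$ a.s. All $f\in\calW$ satisfy $\big|\|f\|_M^2-\|f\|^2\big|\le\eps_M\|f\|^2$, and therefore
\begin{align}\label{eq:norms}
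(1-\eps_M)\|f\|\le\|f\|_M\le(1+\eps_M)\|f\|.
\end{align}

Let $r:=\|z-v\|$, a constant. Both $z-v^M$ and $z-v$ belong to $\calW$. By \eqref{eq:norms}, the triangle inequality and the minimality of $v^M$,
\begin{equation}\label{eq:chain}
\begin{aligned}
(1-\eps_M)\|z-v^M\|&\le\|z^M-v^M\|_M+e_M\\
&\le\|z^M-v\|_M+e_M\le(1+\eps_M)r+2e_M .
\end{aligned}
\end{equation}
Since $z-v$ is orthogonal to $\calB_t$, Pythagoras' theorem gives, on $\{\eps_M<1\}$,
\[
\|v^M-v\|^2=\|z-v^M\|^2-r^2
\le\Big(\frac{(1+\eps_M)r+2e_M}{1-\eps_M}\Big)^2-r^2 .
\]
As $\eps_M$ and $e_M$ tend to zero in probability, so does $\|v^M-v\|$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:var}]
Write $q_u:=q_{t,u}$ and $p:=1-\alpha$. Let $X,Y\in L^2(\calH_{t+1})$ and $A:=\E[|X-Y|\mid\calH_t]$, so that $\|A\|_2\le\|X-Y\|_2$ by Jensen's inequality. Let $0<u<u+\delta<1$. Markov's inequality gives $\P(|X-Y|>A/\delta\mid\calH_t)\le\delta$, also on $\{A=0\}$. The event $\{Y\le q_{u+\delta}(X)+A/\delta\}$ therefore has conditional probability at least $(u+\delta)-\delta=u$, which means that
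\begin{align}\label{eq:shift}
q_u(Y)\le q_{u+\delta}(X)+A/\delta .
\end{align}
Setting each of the two variables equal to zero in turn shows that $|q_u(Y)|\le c_u\E[|Y|\mid\calH_t]$ for a constant $c_u$. Hence $q_u$ and $\phi_{t,\alpha}$ take values in $L^2(\calH_t)$.

For $0<\delta<\min(p,1-p)$ put $\Delta_\delta:=q_{p+\delta}(X)-q_{p-\delta}(X)$. Apply \eqref{eq:shift} with $u=p$, and then with $u=p-\delta$ and $X,Y$ interchanged. This gives $|q_p(Y)-q_p(X)|\le\Delta_\delta+A/\delta$. Since $x\mapsto x^+$ is $1$-Lipschitz, \eqref{eq:coc} gives $|\phi_{t,\alpha}(Y)-\phi_{t,\alpha}(X)|\le2|q_p(Y)-q_p(X)|+A$. Thus
\[
\|\phi_{t,\alpha}(Y)-\phi_{t,\alpha}(X)\|_2\le2\|\Delta_\delta\|_2+\frac3\delta\,\|Y-X\|_2 .
\]
Under the hypothesis on $X$ we have $\Delta_\delta\downarrow0$ a.s.\ as $\delta\downarrow0$, so $\|\Delta_\delta\|_2\to0$ a.s.\ by conditional dominated convergence. Now take $Y=X_n$ with $\|X_n-X\|_2\inprob0$, let $n\to\infty$, and then let $\delta\downarrow0$.
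\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:var}]
Lemma \ref{lem:var}, with $X=L_{t+1}+\widehat V_{N,t+1}$, verifies the hypothesis of Theorem \ref{thm:main}.
\end{proof}

\begin{remark}
We did not need \cite[Theorem 2]{Engsner}, but its two-sided bound also follows from \eqref{eq:shift}. Put $\gamma:=1/(1+\eta_t)$, and index the mapping by its quantile level, $\psi_u:=\phi_{t,1-u}$, as the proofs in \cite{Engsner} do. The function $(q,x)\mapsto q-\gamma(q-x)^+$ is nondecreasing and $1$-Lipschitz in each variable. Hence, for $0<\delta<\min(p,1-p)$,
\[
\psi_{p-\delta}(X)-(1+1/\delta)A\le\psi_p(Y)\le\psi_{p+\delta}(X)+(1+1/\delta)A,
\]
and $1+1/\delta\le2/\delta$.

The other form stated in that theorem, $\inf_{|h|<\delta}|\psi_{p+h}(X)-\psi_p(Y)|\le2A/\delta$, can fail when the quantile jumps. Let $t=0$ and $p=1/2$, let $S_1$ be uniform on $(0,1)$, and let $X$ be the indicator of $\{S_1>1/2\}$. Let $Y=1/2$ on $\{|S_1-1/2|\le\kappa\}$ and $Y=X$ elsewhere. Then $\psi_u(X)$ takes only the values $0$ and $1-\gamma/2$. As $\kappa\downarrow0$, the value $\psi_{1/2}(Y)$ tends to their midpoint, while $A=\kappa\to0$.
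\end{remark}

\end{document}
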